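\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\sd}{\operatorname{sd}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}{Assumption}

\title{From $L^2$ hypocoercivity to deviation bounds and hitting times
by Gronwall's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Monmarch\'e's deviation inequality for time
averages of bounded functions of an $L^2$-hypocoercive Markov process, started
from a law with square-integrable density. We recover the original constants,
as well as the exponential moments of hitting times of sets of positive
measure. Hypocoercivity enters only through the time integral of the $L^2$
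decay of the semi-group. The rest is Duhamel's identity and Gronwall's lemma.
If the transition densities are locally bounded in $L^2$ norm, the same
estimate gives a Lyapunov function in the $L^2$ domain of the generator.
\end{abstract}

\section{Introduction}

The method of Dolbeault, Mouhot and Schmeiser (DMS) \cite{DMS} proves
convergence to equilibrium for degenerate Markov processes by building a
modified $L^2$ norm that the semi-group contracts. Monmarch\'e
\cite{Monmarche} showed that such a norm also gives a Bernstein-type
inequality for time averages of bounded functions, and hence exponential
moments for hitting times of sets of positive measure. Birrell and Rey-Bellet
\cite{BRB} had obtained a similar inequality shortly before. Both proofs carry
the method of Wu \cite{Wu} (see also \cite{CG}) over to the modified scalar
product. They bound the Feynman--Kac semi-group, through the Lumer--Phillips
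theorem, by the supremum of the quadratic form of its generator. They then
estimate this supremum, which requires following how the observable interacts
with the modified scalar product, and finish with a Legendre transform. Two
later works assume only that the generator has a bounded inverse on centred
functions. Huang and Li \cite{HL} have a short argument, but the variance
$\|V\|_2^2$ of a centred observable $V$ is replaced in their bound by
$\|V\|_2\|V\|_\infty$. Zhu \cite{Zhu} restores the variance, with larger
numerical constants than in \cite{Monmarche}, by perturbing the resolvent,
proving that it stays positive, and passing back from Laplace transforms to a
fixed time.

In this note we prove the two theorems of \cite{Monmarche} with no perturbed
generator, variational problem, resolvent or Legendre transform. The
exponential moment of the additive functional, as a function of the starting
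point, satisfies an integral identity that follows from the Markov property.
We take the mean and the standard deviation of this identity. This gives two
linear scalar inequalities, and Gronwall's lemma concludes. The modified norm
never meets the observable: it serves only to show that the original
semi-group decays. The idea of following the mean and the fluctuation
separately is not new. For chains that contract at each step it is used by
Healy \cite{Healy} and by Chung, Lam, Liu and Mitzenmacher \cite{CLLM}, and
Huang and Li \cite{HL} also bound the fluctuation by the mean before applying
Gronwall's lemma. What we add is to obtain that bound from Duhamel's identity,
for running suprema. This keeps the variance and requires no contraction in
short time.

\section{Results and proofs}

Let $(X_t)_{t\geqslant0}$ be a conservative, jointly measurable Markov process
on a Polish space $E$, and let $\mu$ be an invariant probability measure. We
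assume that its semi-group $(P_t)_{t\geqslant0}$ is strongly continuous on
$L^2(\mu)$, that is, that the domain $D(L)$ of its generator $L$ is dense. We
write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the scalar product and
norm of $L^2(\mu)$, and set
\[
\sd(f)=\|f-\mu f\|_2,\qquad
\alpha(t)=\sup\{\sd(P_tf)\,:\,\|f\|_2\leqslant1\}.
\]
The function $\alpha$ is non-increasing and bounded by $1$. The hypothesis of
\cite{Monmarche} is the following.

\begin{assu}\label{A:DMS}
There are $\rho>0$ and a bounded symmetric operator $S$ on $L^2(\mu)$ such
that every $f\in D(L)$ satisfies
\[
\|Sf\|_2\leqslant\tfrac12\sd(f),\qquad
\langle f,(\mathrm{Id}+S)Lf\rangle\leqslant-\rho\,\sd(f)^2 .
\]
\end{assu}

We use it only through the decay it was designed to prove \cite{DMS}, which we
recall. For a centred $f\in D(L)$, the quantity
$\phi(t)=\langle P_tf,(\mathrm{Id}+S)P_tf\rangle$ lies between
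$\frac12\|P_tf\|_2^2$ and $\frac32\|P_tf\|_2^2$, and
$\phi'\leqslant-2\rho\|P_tf\|_2^2\leqslant-\frac{4\rho}{3}\phi$. By density,
$\alpha(t)\leqslant\min(1,\sqrt3\,e^{-2\rho t/3})$. The integral of this bound
is $\frac{3}{2\rho}(1+\ln\sqrt3)\leqslant\frac5{2\rho}$. Thus
Assumption~\ref{A:DMS} implies
\begin{equation}\label{eq:tau}
\int_0^\infty\alpha(t)\,\dd t\ \leqslant\ \tau
\end{equation}
with $\tau=5/(2\rho)$.

\begin{thm}\label{T:dev}
Assume \eqref{eq:tau} for some $\tau\in(0,\infty)$. Let $\nu\ll\mu$ be a
probability measure and let $V$ be bounded, measurable and not $\mu$-a.e.\
constant. Set $\sigma=\sd(V)$ and $b=\|V-\mu V\|_\infty$. For all $t,r>0$,
\begin{equation}\label{eq:dev}
\mathbb P_\nu\left(\frac1t\int_0^tV(X_s)\,\dd s-\mu V\geqslant r\right)
\ \leqslant\ \sqrt2\left\|\frac{\dd\nu}{\dd\mu}\right\|_2e^{-tH(r)},
\end{equation}
where
\[
H(r)=\frac{r^2}{2\tau\big(br+\max(2\sigma^2,\sigma r)\big)}\,.
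\]
Under Assumption~\ref{A:DMS}, \eqref{eq:dev} also holds with $H(r)$ replaced
by
\[
h(r)=\frac{\rho r^2}{25\|V\|_2^2+6\|V\|_\infty r}\,.
\]
\end{thm}

The last assertion is \cite[Theorem 1]{Monmarche}. The cases left out are
trivial: the right-hand side exceeds $1$ if $tr=0$, and otherwise the
left-hand side vanishes if $V$ is a.e.\ constant.

\begin{proof}
Set $\bar V=V-\mu V$ and
\[
c=\max\left(1,\frac{2\sigma}r\right),\qquad
\lambda=\frac1{\tau(b+c\sigma)},\qquad
u_t(x)=\mathbb E_x\left(e^{\lambda\int_0^t\bar V(X_s)\dd s}\right),
\]
so that $H(r)=\lambda r/2$. Along every path,
\[
e^{\lambda\int_0^t\bar V(X_s)\dd s}
=1+\lambda\int_0^t\bar V(X_s)\,e^{\lambda\int_s^t\bar V(X_{s'})\dd s'}\,\dd s .
\]
Take expectations, use the Markov property at time $s$, and change $s$ into
$t-s$. This gives Duhamel's identity
\begin{equation}\label{eq:duhamel}
u_t=1+\lambda\int_0^tP_{t-s}(\bar Vu_s)\,\dd s .
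\end{equation}
Let $m_t=\sup_{s\leqslant t}\mu u_s$ and $g_t=\sup_{s\leqslant t}\sd(u_s)$,
which are finite since $V$ is bounded. Writing $u_s=\mu u_s+(u_s-\mu u_s)$, we
have $\|\bar Vu_s\|_2\leqslant\sigma m_s+bg_s$ and
$\mu(\bar Vu_s)\leqslant\sigma g_s$. Now take the standard deviation of
\eqref{eq:duhamel}, using Minkowski's inequality and \eqref{eq:tau}, and its
mean, using the invariance of $\mu$. The resulting bounds are non-decreasing
in $t$, so they also bound the suprema:
\begin{equation}\label{eq:two}
g_t\leqslant\lambda\tau\,(\sigma m_t+bg_t),\qquad
m_t\leqslant1+\lambda\sigma\int_0^tg_s\,\dd s .
\end{equation}
By the choice of $\lambda$, the first inequality says that
$g_t\leqslant m_t/c$. Since $\sigma/c\leqslant r/2$, the second one and
Gronwall's lemma then give $m_t\leqslant e^{\lambda rt/2}$. Since
$c\geqslant1$,
\begin{equation}\label{eq:mgf}
\|u_t\|_2\leqslant\sqrt{m_t^2+g_t^2}\leqslant\sqrt2\,e^{\lambda rt/2}.
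\end{equation}
By the Markov and Cauchy--Schwarz inequalities, the probability in
\eqref{eq:dev} is at most
$e^{-\lambda rt}\nu(u_t)\leqslant e^{-\lambda rt}\|\dd\nu/\dd\mu\|_2\|u_t\|_2$.
This proves \eqref{eq:dev}.

It remains to compare $H$ and $h$ when $2\tau=5/\rho$. We may suppose
$r\leqslant2\|V\|_\infty$, as the probability is zero otherwise. Use
$b\leqslant\|V\|_\infty+|\mu V|$, and $5xr\leqslant25x^2+r^2/4$ for
$x=|\mu V|$ and $x=\sigma$:
\[
5br+5\max(2\sigma^2,\sigma r)
\leqslant5\|V\|_\infty r+25\big((\mu V)^2+\sigma^2\big)+\frac{r^2}2
\leqslant25\|V\|_2^2+6\|V\|_\infty r .
\]
Hence $H(r)\geqslant h(r)$.
\end{proof}

The last step covers non-centred observables, for which $b$ may exceed
$\|V\|_\infty$.

\medskip

For a measurable set $U\subset E$, let $T_U=\inf\{t\geqslant0:X_t\in U\}$ and
$\theta_U=\mu(U)/(6\tau)$. We pass from deviations to hitting times exactly as
in \cite{CGZ,Monmarche}.

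\begin{thm}\label{T:hit}
Assume \eqref{eq:tau} for some $\tau\in(0,\infty)$, and let $\mu(U)>0$. For
every probability measure $\nu\ll\mu$ and every $\theta\in(0,\theta_U)$,
\[
\mathbb E_\nu\left(e^{\theta T_U}\right)\ \leqslant\
1+\sqrt2\left\|\frac{\dd\nu}{\dd\mu}\right\|_2\frac{\theta}{\theta_U-\theta}\,.
\]
\end{thm}

Under Assumption~\ref{A:DMS} we can take $\theta_U=\rho\mu(U)/15$. The result
therefore contains \cite[Theorem 2]{Monmarche}, which is the same bound with
$\theta_U$ replaced by the value $h(\mu(U))=\rho\mu(U)/31$ associated with
$V=-\1_U$.

\begin{proof}
Let $p=\mu(U)$. If $p=1$, then $T_U=0$ almost surely. Otherwise take $V=-\1_U$
and $r=p$. Then $b\leqslant1$ and $\sigma^2\leqslant p\leqslant1$, so
$H(p)\geqslant\theta_U$. On $\{T_U>t\}$ we have $\int_0^tV(X_s)\dd s=0$, so
Theorem~\ref{T:dev} gives
\[
\mathbb P_\nu(T_U>t)\leqslant
\sqrt2\left\|\frac{\dd\nu}{\dd\mu}\right\|_2e^{-\theta_Ut}.
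\]
Insert this in $\mathbb E_\nu(e^{\theta T_U})
=1+\int_0^\infty\theta e^{\theta t}\,\mathbb P_\nu(T_U>t)\,\dd t$.
\end{proof}

For strongly hypoelliptic diffusions with square-integrable transition
densities, \cite{Monmarche} goes on to take
$x\mapsto\mathbb E_x(e^{\theta T_U})$ as a Lyapunov function, by appeal to
regularity theory for the Dirichlet problem. We do not revisit that corollary.
If one only wants a drift inequality in $D(L)$, with no claim of smoothness,
then \eqref{eq:mgf} is enough and hypoellipticity is not needed. It suffices
to kill the process at a finite rate in $U$, a classical device in the
Meyn--Tweedie theory (see \cite{DMT}). We keep the density hypothesis of
\cite{Monmarche}, at time $1$ only.

\begin{assu}\label{A:dens}
For every $x\in E$, the law of $X_1$ under $\mathbb P_x$ has a density $k_x$
with respect to $\mu$, and $x\mapsto\|k_x\|_2$ is locally bounded.
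\end{assu}

\begin{cor}
Assume \eqref{eq:tau} for some $\tau\in(0,\infty)$, and
Assumption~\ref{A:dens}. Let $U$ be compact with $\mu(U)>0$, and let
$\theta\in(0,\theta_U)$. There exist a locally bounded function $W\geqslant1$
in $D(L)$ and a constant $C$ such that
\[
LW\leqslant-\theta W+C\1_U\qquad\mu\text{-a.e.}
\]
\end{cor}

\begin{proof}
If $\mu(U)=1$, take $W=1$ and $C=\theta$. Otherwise, let $\lambda$ and $u_t$
be as in the proof of Theorem~\ref{T:dev} for $V=-\1_U$ and $r=\mu(U)$, and
set
\[
v_t(x)=e^{-\lambda rt}u_t(x)
=\mathbb E_x\left(e^{-\lambda\int_0^t\1_U(X_s)\dd s}\right),\qquad
W=\lambda\int_0^\infty e^{\theta t}v_t\,\dd t .
\]
By \eqref{eq:mgf}, $\|v_t\|_2\leqslant\sqrt2e^{-\theta_Ut}$, so the integral
converges in $L^2(\mu)$. We have $W\geqslant1$ because
$v_t\geqslant e^{-\lambda t}$. Moreover $W$ is locally bounded, because
$v_t\leqslant1$ and
$v_{t+1}(x)\leqslant P_1v_t(x)\leqslant\|k_x\|_2\|v_t\|_2$. By the
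Feynman--Kac formula, $v_t$ is the image of the constant $1$ under the
semi-group generated by $L-\lambda\1_U$, with domain $D(L)$. Hence, for
$T>0$,
\[
(L-\lambda\1_U+\theta)\int_0^Te^{\theta t}v_t\,\dd t=e^{\theta T}v_T-1 .
\]
Let $T\to\infty$. Since $L$ is closed, $W\in D(L)$ and
$LW=-\theta W-\lambda+\lambda\1_UW$. Take $C=\lambda\sup_UW$.
\end{proof}

\section{A few examples}

Assumption~\ref{A:DMS} is discussed in \cite[Section 3]{Monmarche} and
\cite[Section 2]{BRB} for the Langevin diffusion, for piecewise deterministic
samplers and for self-interacting diffusions. Under the conditions given
there, Theorems~\ref{T:dev} and~\ref{T:hit} apply with $\tau=5/(2\rho)$.

\bigskip

One can also start from a decay estimate, however it was obtained. If
$\alpha(t)\leqslant Me^{-\kappa t}$ with $M\geqslant1$ and $\kappa>0$, then
\eqref{eq:tau} holds with
\[
\tau=\int_0^\infty\min(1,Me^{-\kappa t})\,\dd t=\frac{1+\ln M}{\kappa}\,.
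\]
For instance, the estimates of Cao, Lu and Wang \cite{CLW} for the Langevin
diffusion come from a space-time Poincar\'e inequality. Under their
assumptions on the potential, they can be used here as they stand, without
building an operator $S$. Conversely, $\alpha$ is submultiplicative, so
\eqref{eq:tau} forces exponential decay. The non-mixing processes allowed in
\cite{HL,Zhu} are thus outside the scope of this note.

\bigskip

Finally, the constants can be tested on the process that is redrawn from $\mu$
at the jumps of a Poisson process of rate $1$. Here $Lf=\mu f-f$ and
$P_tf-\mu f=e^{-t}(f-\mu f)$, so we can take $\tau=1$. For
$r\leqslant2\sigma$, Theorem~\ref{T:dev} gives $H(r)=r^2/(4\sigma^2+2br)$. The
central limit theorem holds with asymptotic variance
$2\int_0^\infty\langle\bar V,P_t\bar V\rangle\dd t=2\sigma^2$. Taking
$r=z/\sqrt t$ and letting $t\to\infty$, then $z\to\infty$, shows that the
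coefficient $4$ cannot be lowered. For the same process
$\mathbb P_\mu(T_U>t)=(1-\mu(U))e^{-\mu(U)t}$, so for $0<\mu(U)<1$ the
threshold $\theta_U$ is within a factor $6$ of the exact one.

\end{document}
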